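\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bo}{\mathbf}
\newcommand{\per}{\mathop{\mathrm{per}}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\newtheorem{result}{Result}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Finite-Sample Design Effects for Arbitrary Symmetric Statistics in Multivariate Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric procedures are usually adapted to clustered data one at a time, by correcting an asymptotic variance. We give a finite-sample correction for all procedures that ignore the order of the observations within the treatment groups. Consider the multivariate normal mixed model with a nonsingular error covariance matrix, largest cluster size $m$ and largest intracluster correlation $\rho$. If an order-free event has probability $\alpha$ under independence, then its probability under clustering is at most $C\alpha^{1/u}$ for every $u>1+(m-1)\rho$. The constant is explicit and free of the sample size, and no $u<1+(m-1)\rho$ is possible. Without normality, $u=m$ works if the density of an observation given its cluster effect, relative to the marginal distribution, is positive and square integrable. If that density is bounded above and below, the critical exponent equals a hypercontractivity index whenever this index is at least two. Under a further smoothness condition, proportional allocation within clusters keeps the level of every such permutation test below a constant times the nominal level, for all cluster sizes. The main tool is a fractional moment bound for permanents, derived from the Wehrl-type inequality of Lieb and Solovej.

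\vspace{10pt}\noindent\textbf{Key words and phrases:}
clustered data; design effect; hypercontractivity; mixed models; nonparametric methods; permanents.
\end{abstract}

\section{Introduction}

Most nonparametric theory concerns independent observations, and much effort has gone into rebuilding it for clustered data. There are versions of chi-square tests \citep{RS}, of rank tests \citep{RGL,DS}, of multivariate sign tests \citep{La}, and of the limit theory for estimating equations and $U$-statistics \citep{HL,Ts}. \citet{NLOP} unified the multivariate location procedures by working with a general score function. They also observed that an analysis which ignores the clusters can err in either direction, according to the design. These results are asymptotic, and each relies on an expansion of the statistic at hand. In this paper we ask how much clustering can change the distribution of an \emph{arbitrary} statistic at a given sample size.

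The observations $\bo{y}_1,\ldots,\bo{y}_n\in\mathbb{R}^p$, $p\ge1$, form the rows of $\bo{Y}$. The $n\times d$ indicator matrix $\bo{Z}$ assigns them to $d$ clusters, and the $n\times c$ indicator matrix $\bo{X}$ assigns them to $c$ groups. Both matrices are fixed. The largest cluster size is $m\ge2$. The normal mixed model is
\begin{equation}\label{model}
\bo{Y}=\bo{X}\bs{\beta}+\bo{Z}\bs{\Theta}+\bo{E},
\end{equation}
where all rows of $\bs{\Theta}$ and $\bo{E}$ are independent, with distributions $N_p(\bo{0},\bs{\Omega})$ and $N_p(\bo{0},\bs{\Sigma})$, respectively. We assume that $\bs{\Sigma}$ is nonsingular and $\bs{\Omega}\neq\bo{0}$. Let $\rho$ be the largest eigenvalue of $(\bs{\Sigma}+\bs{\Omega})^{-1}\bs{\Omega}$. With equal cluster sizes, the design effect $D=1+(m-1)\rho$ of \citet{Ki} is the largest factor by which clustering inflates the variance of a projected sample mean.

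Write $P$ and $E$ for the actual distribution of $\bo{Y}$ and its expectation. Write $P_0$ and $E_0$ when the observations have the same marginal distributions but are independent. A function or event is called \emph{symmetric} if it is unchanged by permuting the observations within groups. This includes everything computed from the groupwise empirical distributions, such as sign, rank, depth and nearest neighbor statistics. We study the inequality
\begin{equation}\label{main}
E f(\bo{Y})\le C\,\{E_0 f(\bo{Y})^u\}^{1/u}\quad\hbox{for every measurable symmetric } f\ge0,
\end{equation}
with $C$ not depending on $n$. For symmetric events it gives
\begin{equation}\label{event}
P(A)\le C\,P_0(A)^{1/u}.
\end{equation}
Thus any tail bound $e^{-x}$ known under independence becomes $Ce^{-x/u}$. Symmetry is essential here, since a statistic that uses the cluster labels can distinguish $P$ from $P_0$ consistently.

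We prove that in model (\ref{model}) the inequality holds for every $u>D$ and for no $u<D$. The classical design effect therefore governs the tails of all symmetric statistics. For non-normal random effects we obtain the exponent $m$ under a positivity and square integrability condition. Under a boundedness condition we show that the critical exponent is a hypercontractivity index, provided that this index is at least two.

The closest earlier work concerns pairs. In the broken sample problem, \citet{BH} and \citet{JWX} bounded the second moment of the likelihood ratio of two shuffled, correlated samples; see also \citet{HLP}. Their bound gives (\ref{main}) with $u=2$ for clusters of size two. In model (\ref{model}), however, the second moment is infinite as soon as $D>2$. \citet{HN} bounded the second moment for shuffled independent observations, and we borrow from them the use of complex normal integrals to bound a permanent by a determinant. Design effect inequalities for sums and products are known \citep{Ja,CDP}. \citet{EM} treat arbitrary events by a change of measure, with a constant that would here grow exponentially in $d$. The reduction from permutation invariant objects to product objects is in the spirit of \citet{CKR}. The new step below is a bound for \emph{fractional} powers of a permanent, obtained from a theorem of \citet{LS}.

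Section \ref{sec:model} states the assumptions. Section \ref{sec:one} contains the inequalities for one sample. Section \ref{sec:several} extends them to several samples and applies them to testing and estimation.

\section{\label{sec:model}A Semiparametric Mixed Model}

Until Section \ref{sec:several} there is a single group, and all observations have the same marginal distribution $F$. Outside the normal case we use the following conditions. Each result specifies which ones it needs.

\begin{assumption} Conditions on the cluster effects.
\begin{itemize}
\item[(M1)] The cluster effects $\theta_1,\ldots,\theta_d$ are independent copies of a random element $\theta$. Given the effects, the observations are independent, and those in cluster $j$ have density $r(\theta_j,\cdot)$ with respect to $F$.
\item[(M2)] $r>0$ and $E\int r(\theta,\bo{y})^2\,dF(\bo{y})<\infty$.
\item[(M3)] $B^{-1}\le r\le B$ for a constant $B$.
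\item[(M4)] $r(\theta,\bo{y})=\langle \bo{a}(\theta),\bo{b}(\bo{y})\rangle$ in some real Hilbert space, with $\|\bo{a}\|\le1$ and $\|\bo{b}\|\le B$.
\end{itemize}
\end{assumption}

The effect may change the location, the scatter or the shape of a cluster. Model (\ref{model}) satisfies (M1) and (M2). An additive model with bounded random effects satisfies (M3) if the logarithm of the error density is Lipschitz, as it is for multivariate $t$ errors. For $t$ errors (M4) also holds, with a larger $B$. Indeed, the functions $r(\cdot,\bo{y})$ are then bounded in the Sobolev space $H^p$ of a ball containing the effects, and point evaluations are uniformly bounded functionals on that space.

For a score function $\varphi$ write $\bar\varphi(\theta)=\int\varphi\, r(\theta,\cdot)\,dF$. Throughout, $\|\cdot\|_v$ is the $L^v$ norm under the distribution of the argument. The hypercontractivity index \citep{AG} is
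$$D_*=\inf\{v\ge1:\ \|\bar\varphi\|_m\le\|\varphi\|_v\ \hbox{ for all }\varphi\ge0\}.$$
Jensen's inequality gives $D_*\le m$. In model (\ref{model}), $D_*=D$ by the theorem of \citet{Ne}. Since $\|\bar\varphi\|_m^m$ is the expectation of $\prod\varphi(\bo{y}_i)$ over a cluster of size $m$, the index involves only the moment generating functions of sums of scores.

Our proofs use a more general representation, which makes no reference to clusters.

\begin{assumption} Latent variables.
\begin{itemize}
\item[(L1)] The variables $\xi_1,\ldots,\xi_n$ have a common marginal distribution $G$ and an arbitrary joint distribution. Given these variables, the $\bo{y}_i$ are independent, with densities $k(\xi_i,\cdot)$ with respect to $F$.
\item[(L2)] $\iint k^2\,dG\,dF<\infty$.
\end{itemize}
\end{assumption}

Under (L1) and (L2), the map $\varphi\mapsto\int\varphi\,k(\xi,\cdot)\,dF$ is a Hilbert--Schmidt contraction from $L^2(F)$ to $L^2(G)$. Both the map and its adjoint preserve constants. Hence $L^2(F)$ has an orthonormal basis $\varphi_0=1,\varphi_1,\ldots$ whose images are orthogonal. Their squared norms $\tau_0=1,\tau_1,\ldots$ are at most one and are summable.

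Under (M1) and (M2) we may take $\xi_i$ to be the effect of the cluster containing $i$. For this choice we write $\rho_l$ instead of $\tau_l$, with $\rho_1=\max_{l\ge1}\rho_l$. The number $\rho_l$ is the intracluster correlation of the score $\varphi_l$. Since $r>0$, a nonconstant score cannot be constant given $\theta$, and so $\rho_1<1$.

\section{\label{sec:one}One-Sample Case}

\subsection{A general inequality}

Let $z_0,z_1,\ldots$ be independent standard complex normal variables, so that each $|z_l|^2$ is exponential with mean one. They are independent of the data, and $E_z$ denotes expectation over them. For real $v\in L^2(F)$ define
$$W(v)=\sum_{l\ge0}z_l\int v\varphi_l\,dF,\qquad\hbox{and put}\qquad g(\xi)=W(k(\xi,\cdot)).$$
The map $W$ takes orthonormal functions to independent standard complex normal variables. The series for $g$ converges in mean square jointly in $\xi$ and $z$, and almost surely
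\begin{equation}\label{norm}
\int|g|^2\,dG=|z_0|^2+\sum_{l\ge1}\tau_l|z_l|^2 .
\end{equation}
We shall also use that, for constants $a,S\ge0$,
\begin{equation}\label{gamma}
E_z(|z_0|^2+S)^a=e^{S}\int_S^\infty x^ae^{-x}\,dx\le e^{S}\,\Gamma(1+a).
\end{equation}

The theorem of \citet{LS} is as follows. Let $\psi$ be a unit vector in the symmetric subspace of $(\mathbb{C}^N)^{\otimes n}$, and let $\omega$ be uniform on the unit sphere of $\mathbb{C}^N$. Then every continuous concave function $\Psi$ on $[0,1]$ satisfies
\begin{equation}\label{LSineq}
E\,\Psi\bigl(|\langle\omega^{\otimes n},\psi\rangle|^2\bigr)\ge E\,\Psi\bigl(|\omega_1|^{2n}\bigr).
\end{equation}

\begin{result}\label{r:perm}
Let $v_1,\ldots,v_n\in L^2(F)$ be real, and let
$L(\bo{Y})=(n!)^{-1}\sum_\pi\prod_i v_i(\bo{y}_{\pi(i)})$, where the sum is over all permutations. Then for $0<a\le1$,
$$(E_0L^2)^a\le\frac{1}{\Gamma(1+na)}\,E_z\prod_{i=1}^n|W(v_i)|^{2a}.$$
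\end{result}

Here $n!\,E_0L^2$ is the permanent of the Gram matrix of the $v_i$. For $a=1$ there is equality, by Wick's formula.

\medskip
\pf Use an orthonormal basis to identify the span of the $v_i$ with $\mathbb{R}^N$. Let $\psi$ be the projection of $v_1\otimes\cdots\otimes v_n$ on the symmetric subspace. Then $\|\psi\|^2=E_0L^2$ and $\langle\omega^{\otimes n},\psi\rangle=\prod_i\langle\omega,v_i\rangle$. We may assume $\psi\ne0$. Inequality (\ref{LSineq}) for $\psi/\|\psi\|$ and $\Psi(x)=x^a$ gives
$$E\prod_i|\langle\omega,v_i\rangle|^{2a}\ge(E_0L^2)^a\,E|\omega_1|^{2na}.$$
Both integrands are homogeneous of degree $2na$ in $\omega$. A standard complex normal vector has a uniform direction independent of its length, so it may replace $\omega$. The left side then becomes $E_z\prod_i|W(v_i)|^{2a}$, and the last factor becomes $\Gamma(1+na)$. \epf

The next result turns an inequality for products of functions of the latent variables into one for all symmetric functions of the data.

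\begin{result}\label{r:general}
Assume (L1) and (L2), and let $u\ge2$. Suppose that a functional $\nu$ on nonnegative functions has the following properties.
\begin{itemize}
\item[(a)] $E\prod_ih_i(\xi_i)\le\prod_i\nu(h_i)$ for all measurable $h_1,\ldots,h_n\ge0$.
\item[(b)] $\nu(|g|^{2/u})^u\le|z_0|^2+S$ almost surely, where $S\ge0$ depends only on $z_1,z_2,\ldots$
\end{itemize}
Then (\ref{main}) holds with $C=E_ze^S$. In particular, if (a) holds with $\nu(h)=\|h\|_u$, then (\ref{main}) holds with
\begin{equation}\label{det}
C=\prod_{l\ge1}(1-\tau_l)^{-1}.
\end{equation}
\end{result}

\pf Let $L_\xi$ be the function of Result \ref{r:perm} with $v_i=k(\xi_i,\cdot)$. Then $L_\xi\ge0$ and $E_0L_\xi=1$, where $E_0$ integrates over $\bo{Y}$ only. Since $f$ is symmetric,
$E(f\mid\xi_1,\ldots,\xi_n)=E_0(fL_\xi)$.
Put $u'=u/(u-1)\in(1,2]$. H\"older's inequality, followed by interpolation between $L^1$ and $L^2$, gives
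$$E_0(fL_\xi)\le(E_0f^u)^{1/u}(E_0L_\xi^{u'})^{1/u'}\le(E_0f^u)^{1/u}(E_0L_\xi^2)^{1/u}.$$
It remains to average the last factor over the latent variables. By Result \ref{r:perm} with $a=1/u$, Tonelli's theorem, (a) and (b),
$$E\,(E_0L_\xi^2)^{1/u}\le\frac{E_zE\prod_i|g(\xi_i)|^{2/u}}{\Gamma(1+n/u)}
\le\frac{E_z(|z_0|^2+S)^{n/u}}{\Gamma(1+n/u)}.$$
By (\ref{gamma}), applied conditionally on $S$, this is at most $E_ze^S$. If $\nu(h)=\|h\|_u$, then (\ref{norm}) gives (b) with $S=\sum_{l\ge1}\tau_l|z_l|^2$, and (\ref{det}) follows. \epf

\subsection{Normal models}

The cluster structure is not needed in the normal case. Let $\bs{\eta}_1,\ldots,\bs{\eta}_n$ be jointly normal, each $N_p(\bo{0},\bo{I}_p)$, with a nonsingular $np\times np$ covariance matrix $\bo{R}\ne\bo{I}$. With $\|\cdot\|$ the spectral norm, put
$$D=1+\|\bo{R}-\bo{I}\|\quad\hbox{and}\quad\rho=1-\lambda_{\min}(\bo{R})\in(0,1).$$
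For the standardized observations of model (\ref{model}),
$$\bo{R}-\bo{I}=(\bo{Z}\bo{Z}'-\bo{I}_n)\otimes(\bs{\Sigma}+\bs{\Omega})^{-1/2}\bs{\Omega}(\bs{\Sigma}+\bs{\Omega})^{-1/2}.$$
The extreme eigenvalues of $\bo{Z}\bo{Z}'-\bo{I}_n$ are $-1$ and $m-1$, so $D$ and $\rho$ keep their earlier meaning. Nested, crossed and serially correlated effects correspond to other choices of $\bo{R}$.

\begin{result}\label{r:normal}
Let $\bo{y}_i=h(\bs{\eta}_i)$, where $h$ is any measurable map.
\begin{itemize}
\item[(i)] For every $u>D$, inequality (\ref{main}) holds with
$$C=C_p(t)=\prod_{k\ge1}(1-t^k)^{-\binom{k+p-1}{k}},\qquad t=\max\Bigl\{\rho,\frac{D-1}{u-1}\Bigr\}.$$
\item[(ii)] If $x>0$ and $A$ is symmetric with $P_0(A)\le e^{-Dx}$, then
$$P(A)\le\exp\bigl\{-x+(2p+1)x^{p/(p+1)}+2p(1-\rho)^{-p}\bigr\}.$$
\item[(iii)] In model (\ref{model}), for every design, (\ref{event}) fails for all $u<D$ and all finite $C$. If the cluster sizes are equal, then for every $x>0$ some symmetric $A$ has $P_0(A)\le e^{-Dx}$ and $P(A)=1-\Phi(\sqrt{2x})$.
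\end{itemize}
\end{result}

For equal cluster sizes, the largest possible $P(A)$ in (ii) is thus $e^{-x+o(x)}$ as $x\to\infty$ with $p$ and $\rho$ fixed. This holds uniformly in the number and the size of the clusters. As a numerical example of (i), if $p=1$ and $\rho\le1/2$, then $P(A)\le3.47\,P_0(A)^{1/(2D-1)}$.

We use two known inequalities. First, if $\xi_1,\ldots,\xi_n$ are jointly normal vectors, each standard, and their joint covariance matrix is at most $u\bo{I}$, then $E\prod h_i(\xi_i)\le\prod\|h_i\|_u$ for all $h_i\ge0$ \citep[Theorem 1]{CDP}. Second, let $1<u<2$ and $\tilde f(\bo{w})=Ef(\sqrt{u-1}\,\bo{w}+\sqrt{2-u}\,\bo{e})$, with $\bo{e}$ standard normal. Then $\|\tilde f\|_2\le\|f\|_u$ under the standard normal distribution in any dimension \citep{Ne}.

\medskip
\pf A symmetric function of the $\bo{y}_i$ is a symmetric function of the $\bs{\eta}_i$. In (i) and (ii) we may therefore take $\bo{y}_i=\bs{\eta}_i$.

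(i) Suppose first that $u\ge2$. By the choice of $t$, the matrix $\bo{R}_1=\bo{I}+(\bo{R}-\bo{I})/t$ satisfies $\bo{0}\le\bo{R}_1\le u\bo{I}$. Its diagonal blocks are $\bo{I}_p$. We can write
$$\bs{\eta}_i=\sqrt t\,\xi_i+\sqrt{1-t}\,\bo{e}_i,$$
where the $\xi_i$ are jointly normal with covariance matrix $\bo{R}_1$, and the $\bo{e}_i$ are standard normal, independent of each other and of the $\xi_i$. The first quoted inequality is condition (a) with $\nu=\|\cdot\|_u$. By Mehler's formula the $\varphi_l$ are the Hermite polynomials, and each of the $\binom{k+p-1}{k}$ polynomials of degree $k$ has $\tau_l=t^k$. Thus (L2) holds and (\ref{det}) equals $C_p(t)$.

Now let $u<2$. Since $\rho\le D-1$, we have $t=(D-1)/(u-1)$. The matrix $\bo{R}_2=\bo{I}+(\bo{R}-\bo{I})/(u-1)$ satisfies $\|\bo{R}_2-\bo{I}\|=t<1$. The function $\tilde f$ is symmetric, and its expectation under $\bo{R}_2$ equals that of $f$ under $\bo{R}$. The case of exponent $2$, applied to $\bo{R}_2$, has the same value of $t$. It gives $Ef\le C_p(t)\|\tilde f\|_2\le C_p(t)\|f\|_u$.

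(ii) Use $1-(1-t^j)^p\le pt^j$, $1-t^j\ge1-t$ and $1-t^j\ge jt^{j}(1-t)$ to get
$$\log C_p(t)=\sum_{j\ge1}\frac{(1-t^j)^{-p}-1}{j}\le\sum_{j\ge1}\frac{p}{j^2(1-t)^p}\le\frac{2p}{(1-t)^p}.$$
Take $\delta=\min\{1-\rho,x^{-1/(p+1)}\}$ and $u=1+(D-1)/(1-\delta)$. Then $t=1-\delta$ and $D/u\ge1-\delta$. Part (i) gives $\log P(A)\le-x+\delta x+2p\delta^{-p}$, and the claim follows.

(iii) There is a linear function of $\bs{\eta}_i$, say $w_i$, which is standard normal with intracluster correlation $\rho$. Let $A_s$ be the symmetric event that some $m$ of the $w_i$ have a sum exceeding $s\sqrt m$. Then $P_0(A_s)\le\binom nm e^{-s^2/2}$, while a largest cluster gives $P(A_s)\ge1-\Phi(s/\sqrt D)$. Letting $s\to\infty$ proves the first claim. With equal cluster sizes $n^{-1/2}\sum w_i$ has variance $D$, and we take $A=\{n^{-1/2}\sum w_i>\sqrt{2Dx}\}$. \epf

\subsection{General random effects}

Let $\xi_i$ be the effect of the cluster containing $i$. H\"older's inequality within each cluster gives condition (a) of Result \ref{r:general} with $\nu=\|\cdot\|_m$. This proves the following.

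\begin{result}\label{r:m}
Under (M1) and (M2), inequality (\ref{main}) holds with $u=m$ and the finite constant $C=\prod_{l\ge1}(1-\rho_l)^{-1}$.
\end{result}

No smaller exponent serves all such models, as Result \ref{r:normal}(iii) shows when $\rho$ is close to one. For a given model the exponent can be smaller.

\begin{result}\label{r:sharp}
Assume (M1) and (M3), and fix $m\geq2$.
\begin{itemize}
\item[(i)] If $u>D_*$ and $u\ge2$, there is a finite $C$ such that (\ref{main}) holds for all designs with cluster sizes at most $m$.
\item[(ii)] If $1\le u<D_*$, there is no finite $C$ such that (\ref{event}) holds for every number of clusters of size $m$.
\end{itemize}
In particular, $D_*$ is the critical exponent whenever $D_*\ge2$.
\end{result}

\pf We begin with (ii). Suppose that (\ref{event}) holds with one $C$ for all $d$, and let $v>u$. Markov's inequality gives $P(f>s)\le C(E_0f^v)^{1/u}s^{-v/u}$. Integration yields $Ef\le C'(E_0f^v)^{1/v}$, with $C'$ free of $d$. For $f=\prod_i\varphi(\bo{y}_i)$ this says that $\|\bar\varphi\|_m^n\le C'\|\varphi\|_v^n$. Letting $d\to\infty$ shows that $D_*\le v$. Hence $D_*\le u$.

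For (i), we choose a latent variable that records the cluster effect and, with high probability, the approximate position of the observation.

\medskip\noindent\textit{Step 1: the latent variables.}
Fix $v$ with $D_*<v<u$. There is a $\gamma\in(0,v/u]$ such that
\begin{equation}\label{gap}
x^v\le1+\frac vu(x^u-1)-\gamma(x-1)^2,\qquad x\ge0.
\end{equation}
Indeed, $1+(v/u)(x^u-1)-x^v$ is positive for $x\neq1$, has a positive second derivative at $1$, and grows at least quadratically. Set
$$\varepsilon=\frac{\gamma}{612\,mB^2v}<\frac1{2B}.$$

Let $A_1,\ldots,A_N$ be a partition of $\mathbb{R}^p$ with all $F(A_j)>0$. It will be chosen in Step 3. Give each observation a mark $J\in\{0,\ldots,N\}$, independently given the effects, with
$$P(J=0\mid\theta)=\varepsilon,\qquad P(J=j\mid\theta)=\pi_j(\theta)=\int_{A_j}\{r(\theta,\cdot)-\varepsilon\}\,dF\quad(j\ge1).$$
Put $\xi=(\theta,J)$. Let $k(\xi,\cdot)=1$ if $J=0$, and $k(\xi,\cdot)=\{r(\theta,\cdot)-\varepsilon\}1_{A_j}/\pi_j(\theta)$ if $J=j\ge1$. Averaging over $J$ recovers $r$, so (L1) holds. The kernel $k$ is bounded, so (L2) holds.

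A centered score has conditional mean zero on $\{J=0\}$. Given $J\ne0$, the observation still has distribution $F$. Jensen's inequality therefore gives
\begin{equation}\label{tau}
\tau_l\le1-\varepsilon,\qquad l\ge1.
\end{equation}
Also $P(J=j)=(1-\varepsilon)F(A_j)$ for $j\ge1$, and hence
\begin{equation}\label{dom}
P(J=j\mid\theta)\le2B\,P(J=j),\qquad j\ge0.
\end{equation}
Conditional independence and H\"older's inequality give condition (a) of Result \ref{r:general} with $\nu(h)=\|E(h\mid\theta)\|_m$.

Write $g=g_0+g_1$, where $g_0=z_0$ if $J=0$, and $g_0=W(1_{A_j})/F(A_j)$ if $J=j\geq1$. Thus $g_0$ depends on $\xi$ only through $J$. Let $U=\|E(|g_1|\mid\theta)\|_m$. Step 3 shows that $U$ is almost surely finite.

\medskip\noindent\textit{Step 2: condition (b).}
Fix the $z_l$, and let $E$ refer to a single $\xi$. We claim that
\begin{equation}\label{claim}
\nu(|g|^{2/u})^u\le E|g|^2+\Lambda U^2,
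\end{equation}
where $\Lambda$ does not depend on the partition.

Put $s=2/u\le1$, $H=|g|^s$ and $H_0=|g_0|^s$. If $|g_0|\ge1/2$, then $|H-H_0|\le|g_0|^{s-1}|g_1|\le2|g_1|$. Otherwise $|H_0-1|\ge1-2^{-s}$ and $|H-H_0|\le|g_1|^s$. In both cases
\begin{equation}\label{point}
|H-H_0|\le\kappa|g_1|+\varepsilon|H_0-1|,
\end{equation}
with $\kappa$ depending only on $\varepsilon$ and $s$. We take $\Lambda=(\kappa/\varepsilon)^2$.

Both sides of (\ref{claim}) are homogeneous of degree two in $(g_0,g_1)$, so we may assume that the right side equals one. Define $\Delta\geq0$ by $\Delta^2=E(H-1)^2+\Lambda U^2$. Since $EH^u=1-\Lambda U^2$, inequality (\ref{gap}) gives $EH^v\le1-\gamma\Delta^2$. Consequently
\begin{equation}\label{slack}
\|H\|_v\le1-\gamma\Delta^2/v.
\end{equation}
We have $\kappa U\le\varepsilon\Delta$ and $E|H-1|\le\Delta$. By (\ref{point}), $E|H_0-1|\le(1+\varepsilon)\Delta+\varepsilon E|H_0-1|$. Using (\ref{point}) again, together with (\ref{dom}), we obtain
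\begin{equation}\label{three}
E|H_0-1|\le3\Delta,\quad E|H-H_0|\le4\varepsilon\Delta,\quad
\|E(H-H_0\mid\theta)\|_m\le7B\varepsilon\Delta .
\end{equation}

Define a score by
$$\phi(\bo{y})=\varepsilon E(H\mid J=0)+(1-\varepsilon)E(H\mid J=j),\qquad\bo{y}\in A_j,$$
and define $\phi_0$ in the same way from $H_0$. The linear map $H\mapsto\phi$ preserves constants and means, and by Jensen's inequality it contracts the $L^1$ and $L^v$ norms. Put $a=\bar\phi$ and $b=E(H\mid\theta)-a$. Then $Eb=0$. From $v>D_*$, (\ref{slack}) and $r\le B$ we get
$$\|a\|_m\le1-\gamma\Delta^2/v\quad\hbox{and}\quad|a-1|\le B\Delta.$$
Direct calculation gives
$$E(H_0\mid\theta)-\bar\phi_0(\theta)=\varepsilon\sum_{j\ge1}\{H_0(j)-1\}\int_{A_j}\{r(\theta,\cdot)-1\}\,dF.$$
By (\ref{three}), this is at most $6B\varepsilon\Delta$ in absolute value, and $|\bar\phi-\bar\phi_0|\le4B\varepsilon\Delta$. Adding the last bound in (\ref{three}) yields $\|b\|_m\le17B\varepsilon\Delta$.

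For $m\ge2$ and $Eb=0$,
\begin{equation}\label{smooth}
\|a+b\|_m\le\|a\|_m+2m\,(\|a-1\|_m+\|b\|_m)\,\|b\|_m .
\end{equation}
If the sum in parentheses is at least $1/2$, this follows from the triangle inequality. Otherwise the segment from $a$ to $a+b$ lies in the ball of radius $1/2$ about the constant $1$. The Hessian of the $L^m$ norm at $w$ has norm at most $(m-1)/\|w\|_m$, which is below $2m$ on that ball. The derivative of the norm at $1$ in the direction $b$ is $Eb=0$. Integrating along the segment proves (\ref{smooth}).

Combining these bounds,
$$\nu(H)=\|a+b\|_m\le1-\gamma\Delta^2/v+2m\cdot18B\Delta\cdot17B\varepsilon\Delta=1.$$
This proves (\ref{claim}).

\medskip\noindent\textit{Step 3: the constant.}
Let $r_N(\theta,\cdot)$ equal the $F$-average of $r(\theta,\cdot)$ on each $A_j$, and let $\delta(\theta)$ be the $L^2(F)$ norm of $r(\theta,\cdot)-r_N(\theta,\cdot)$. The definition of $g_1$ gives
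$$E(|g_1|\mid\theta)=\sum_{j=1}^N\bigl|W\bigl(\{r(\theta,\cdot)-r_N(\theta,\cdot)\}1_{A_j}\bigr)\bigr|.$$
The functions in this sum are orthogonal to the constants, so $U$ does not involve $z_0$. They are also mutually orthogonal. By the Cauchy--Schwarz inequality, the sum is at most $\delta(\theta)V(\theta)^{1/2}$, where for each $\theta$ the variable $V(\theta)$ is a sum of at most $N$ independent unit exponentials. For an integer $q\ge m/2$, Jensen's inequality with weights proportional to $\delta^m$ gives
$$E_zU^{2q}\le\|\delta\|_m^{2q-m}\,E\{\delta(\theta)^mE_zV(\theta)^q\}\le\|\delta\|_m^{2q}\,N(N+1)\cdots(N+q-1).$$

Along refining partitions that generate the Borel sets, $\|\delta\|_m\to0$ by martingale convergence and dominated convergence. Choose a partition with $(2\Lambda/\varepsilon)\|\delta\|_m^2<1$. Then $E_z\exp(2\Lambda U^2/\varepsilon)<\infty$.

By (\ref{norm}) and (\ref{claim}), condition (b) holds with $S=\sum_{l\ge1}\tau_l|z_l|^2+\Lambda U^2$. H\"older's inequality gives
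$$E_ze^S\le\Bigl\{\prod_{l\ge1}\Bigl(1-\frac{\tau_l}{1-\varepsilon/2}\Bigr)^{-1}\Bigr\}^{1-\varepsilon/2}
\bigl\{E_z\exp(2\Lambda U^2/\varepsilon)\bigr\}^{\varepsilon/2}.$$
This is finite by (\ref{tau}) and the summability of the $\tau_l$. It depends on the design only through $m$. Result \ref{r:general} completes the proof. \epf

\section{\label{sec:several}Several Samples Case}

Now let there be $c$ groups, of sizes $n_1,\ldots,n_c$. The earlier assumptions are imposed on the rows of $\bo{Y}-\bo{X}\bs{\beta}$, with $\bs{\beta}$ arbitrary. A cluster may contain any mixture of the groups, and $f$ need only be symmetric within groups.

\begin{result}\label{r:several}
Results \ref{r:general}, \ref{r:normal}(i), \ref{r:m} and \ref{r:sharp}(i) hold for $c$ groups, with $C$ replaced by $C^c$.
\end{result}

\pf Subtracting $\bo{X}\bs{\beta}$ preserves symmetry, so assume $\bs{\beta}=\bo{0}$. In the proof of Result \ref{r:general}, symmetrize each group separately. Then $L_\xi$ and $E_0L_\xi^2$ factor over the groups. Apply Result \ref{r:perm} to each factor, with an independent copy of $(z_l)$ for each group. Condition (a) allows a different function for each group. Hence
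$$E\,(E_0L_\xi^2)^{1/u}\le\prod_{j=1}^c\frac{E_z(|z_0|^2+S)^{n_j/u}}{\Gamma(1+n_j/u)}\le(E_ze^S)^c.$$
The other three results were deduced from Result \ref{r:general} and, for $u<2$, from the map $f\mapsto\tilde f$. That map preserves symmetry within groups. \epf

The weighted statistics of \citet{NLOP} are also covered when the weights are fixed and take a bounded number of values. It suffices to subdivide the groups according to the weights.

\subsection{Testing}

Suppose that (\ref{event}) holds under the null hypothesis. If $\hat p$ is a symmetric $p$-value that is valid for independent observations, then
$$\min\{1,\,C\hat p^{1/u}\}$$
is a valid $p$-value for the clustered data. This follows by applying (\ref{event}) to $\{\hat p\le(\alpha/C)^u\}$. In model (\ref{model}) the correction requires upper bounds for $m$ and $\rho$, but it does not require the cluster labels.

An uncorrected test of nominal level $\alpha$ has level at most $C\alpha^{1/u}$. For permutation tests, whether a power of $\alpha$ is actually lost depends on the design. We consider versions of two designs of \citet{NLOP}.

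\bigskip\noindent\textbf{Allocation of whole clusters.} Assume (M1) and (M2), and split clusters of size $m$ equally between two groups. Consider the two-sided test that permutes individual observations and uses the score $\varphi_1$ with intracluster correlation $\rho_1$. By the central limit theorem and its permutation version, the level of this test tends to
$$2\Phi\Bigl(\Phi^{-1}(\alpha/2)\big/\sqrt{1+(m-1)\rho_1}\Bigr)$$
as $d\to\infty$. If $\rho_1>0$, the ratio of this limit to $\alpha$ is unbounded as $\alpha\to0$.

\bigskip\noindent\textbf{Proportional allocation within clusters.} Suppose that every cluster is divided among the groups in the same proportions. Then the ratio stays bounded.

\begin{result}\label{r:balanced}
Assume (M1), (M3) and (M4), no treatment effects, and proportional allocation within clusters. Let a symmetric test have level at most $\alpha$ for i.i.d.\ samples from every distribution. Then its level for the clustered data is at most $\exp(cB^8)\,\alpha$, whatever the number and the sizes of the clusters.
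\end{result}

\pf Condition on the effects. Let $r_i$ be the density of observation $i$, and let $\bar r=n^{-1}\sum_ir_i$. By proportional allocation, $\bar r$ is also the average of the $r_i$ over any one group. Consider a group of size $q$, labelled $1,\ldots,q$. Its symmetrized density is $\per(\bo{M})/q!$, where $M_{ij}=r_i(\bo{y}_j)$ and $\per$ denotes the permanent. It suffices to prove that
\begin{equation}\label{pointwise}
\per(\bo{M})/q!\le\exp(B^8)\prod_j\bar r(\bo{y}_j),
\end{equation}
because the test has level at most $\alpha$ for an i.i.d.\ sample from $\bar r\,dF$.

By \citet{Si}, there are positive numbers $s_i$ and $t_j$ such that $Q_{ij}=s_iM_{ij}t_j/q$ is doubly stochastic. Normalize the $t_j$ to have average one. The row sums give $B^{-1}\le s_i\le B$, and the column sums then give $B^{-2}\le t_j\le B^2$. Hence $Q_{ij}\ge B^{-4}/q$. The singular values $\sigma_0=1,\sigma_1,\ldots$ of $\bo{Q}$ therefore satisfy $\sigma_l\le1-B^{-4}$ for $l\ge1$. Condition (M4) factors $\bo{Q}$ into two operators with Hilbert--Schmidt norms at most $B$ and $B^3$, so $\sum_l\sigma_l\le B^4$.

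We now argue as \citet{HN} do for positive semidefinite matrices. Write the singular value decomposition as $\bo{Q}=\sum_l\sigma_l\bo{u}_l\bo{v}_l'$. Put $\bs{\zeta}=\sum_l\sqrt{\sigma_l}\,z_l\bo{u}_l$ and $\bs{\chi}=\sum_l\sqrt{\sigma_l}\,\bar z_l\bo{v}_l$. Wick's formula gives $\per(\bo{Q})=E_z\prod_i\zeta_i\chi_i$. The inequality of arithmetic and geometric means and (\ref{gamma}) yield
$$\per(\bo{Q})\le q^{-q}E_z\Bigl(\sum_l\sigma_l|z_l|^2\Bigr)^q\le\frac{q!}{q^q}\prod_{l\ge1}(1-\sigma_l)^{-1}\le\frac{q!}{q^q}\exp(B^8).$$
The last step uses $-\log(1-\sigma_l)\le B^4\sigma_l$. Finally,
$$\bar r(\bo{y}_j)=t_j^{-1}\sum_iQ_{ij}s_i^{-1}\ge t_j^{-1}\prod_is_i^{-Q_{ij}},$$
so $\prod_j\bar r(\bo{y}_j)\ge\prod_i(s_it_i)^{-1}$. Since $\per(\bo{M})=q^q\per(\bo{Q})\prod_i(s_it_i)^{-1}$, this proves (\ref{pointwise}). \epf

\subsection{Estimation}

Let $\hat{\bs{\beta}}$ be any symmetric estimate, and suppose that (\ref{main}) holds. If its error is at most $e(\delta)$ with probability $1-\delta$ under independence, then its error is at most $e((\delta/C)^u)$ with probability $1-\delta$ under clustering. For example, a bound
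$$\sqrt{\frac{a+b\log(1/\delta)}{n}}\qquad\hbox{becomes}\qquad\sqrt{\frac{a+bu\log(C/\delta)}{n}}.$$
Risk bounds follow by taking $f$ to be a power of the error.

The same argument applies to the remainder in a Bahadur representation, which is itself a symmetric function. If $u$ and $C$ stay bounded, a remainder that is negligible under independence is negligible under clustering, at the same rate in probability. Only the limit of the linear term then has to be recomputed. For location estimates, that is the score calculation of \citet{NLOP}.

\section{Concluding Remarks}

A design effect is ordinarily attached to one statistic and to its variance. In the normal mixed model, $1+(m-1)\rho$ controls the tails of all symmetric statistics at every sample size. Under (M1) and (M3) the index $D_*$ plays this role when $D_*\ge2$. In both cases the critical exponent is already determined by sums of scores. In this sense the score statistics of \citet{NLOP} are the worst case among all symmetric procedures.

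The constants have not been optimized, and $C_p(t)$ grows quickly with $p$. When a statistic has a known variance formula and the sample is large, a correction tailored to it will usually be much less conservative. With unequal cluster sizes the exponent involves the largest cluster. Result \ref{r:normal}(iii) shows that this cannot be avoided in a bound valid at all probabilities, although a smaller exponent may hold over a restricted range.

Two cases are left open. For non-normal models satisfying (M1) and (M3) with $D_*<2$, we have shown only that the critical exponent lies between $D_*$ and $2$. Also, (M2) can fail when the random effects have heavier tails than the errors, and Results \ref{r:m} and \ref{r:sharp} then do not apply.

\begin{thebibliography}{99}

\bibitem[Ahlswede and G\'acs(1976)]{AG} Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \textit{Annals of Probability}, 4, 925--939.

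\bibitem[Bai and Hsing(2005)]{BH} Bai, Z. and Hsing, T. (2005). The broken sample problem. \textit{Probability Theory and Related Fields}, 131, 528--552.

\bibitem[Chen et al.(2015)]{CDP} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Advances in Mathematics}, 280, 643--689.

\bibitem[Christandl et al.(2009)]{CKR} Christandl, M., K\"onig, R. and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. \textit{Physical Review Letters}, 102, 020504.

\bibitem[Datta and Satten(2005)]{DS} Datta, S. and Satten, G. A. (2005). Rank-sum tests for clustered data. \textit{Journal of the American Statistical Association}, 100, 908--915.

\bibitem[Esposito and Mondelli(2024)]{EM} Esposito, A. R. and Mondelli, M. (2024). Concentration without independence via information measures. \textit{IEEE Transactions on Information Theory}, 70, 3823--3839.

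\bibitem[Han and Niles-Weed(2024)]{HN} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[Hansen and Lee(2019)]{HL} Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. \textit{Journal of Econometrics}, 210, 268--290.

\bibitem[Harchaoui et al.(2020)]{HLP} Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

\bibitem[Janson(2004)]{Ja} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \textit{Random Structures and Algorithms}, 24, 234--248.

\bibitem[Jiao et al.(2025)]{JWX} Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem[Kish(1965)]{Ki} Kish, L. (1965). \textit{Survey Sampling}. New York: Wiley.

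\bibitem[Larocque(2003)]{La} Larocque, D. (2003). An affine-invariant multivariate sign test for cluster correlated data. \textit{Canadian Journal of Statistics}, 31, 437--455.

\bibitem[Lieb and Solovej(2016)]{LS} Lieb, E. H. and Solovej, J. P. (2016). Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states. \textit{Communications in Mathematical Physics}, 348, 567--578.

\bibitem[Nelson(1973)]{Ne} Nelson, E. (1973). The free Markoff field. \textit{Journal of Functional Analysis}, 12, 211--227.

\bibitem[Nevalainen et al.(2010)]{NLOP} Nevalainen, J., Larocque, D., Oja, H. and P\"orsti, I. (2010). Nonparametric analysis of clustered multivariate data. \textit{Journal of the American Statistical Association}, 105, 864--872. arXiv:1803.00293.

\bibitem[Rao and Scott(1981)]{RS} Rao, J. N. K. and Scott, A. J. (1981). The analysis of categorical data from complex sample surveys. \textit{Journal of the American Statistical Association}, 76, 221--230.

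\bibitem[Rosner et al.(2003)]{RGL} Rosner, B., Glynn, R. J. and Lee, M.-L. T. (2003). Incorporation of clustering effects for the Wilcoxon rank sum test: A large-sample approach. \textit{Biometrics}, 59, 1089--1098.

\bibitem[Sinkhorn(1964)]{Si} Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \textit{Annals of Mathematical Statistics}, 35, 876--879.

\bibitem[Tsyawo(2026)]{Ts} Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.\end{thebibliography}

\end{document}
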